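# See Everything, Keep Little: A Square-Root Law for Oracle Feature Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised acquisition policies choose a few views whose embedding should approximate the embedding of all views. They are benchmarked against an oracle that sees every value before choosing. Existing theory bounds the gap to this oracle for nearly isometric encoders. We determine what the oracle achieves when the encoder compresses $d$ views into $m\ll d$ dimensions. For sign-symmetric views and *every* linear encoder, an average of $\sqrt{2md/\pi}$ views removes all but a vanishing fraction of the loss. The constant is optimal, and we find the exact limiting worst-case loss below this threshold. Well above it, the worst-case relative loss at budget $t$ is $(t/d)^{\Theta(t^2/md)}$. When the energy is spread evenly over the views, the greedy oracle used in practice also succeeds at the scale $\sqrt{md}$, while every test-time policy needs order $d$ views.

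## 1 Introduction

A pretrained encoder gives a label-free way to value measurements: a set of views is good if its embedding is close to the embedding of the complete input. Jain et al. (2026) build their method ECHO-$k$ on this principle. Both their theory and their experiments use as a reference point an oracle that inspects all values and then selects views greedily.

Their analysis treats the loss as approximately a sum of per-view energies, which is justified when the columns of the encoder are nearly orthogonal. Compression rules this out, since the Gram matrix of $d$ unit vectors in $\mathbb R^m$ has an eigenvalue of at least $d/m$. The oracle then has a second way to lower the loss: it can arrange for the omitted views to cancel. This raises a question that, to our knowledge, has not been studied (see Related Work in §B): *how many views does an oracle need to reproduce a low-dimensional representation?*

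In this work, we show that the answer is the geometric mean of the two dimensions, times an explicit constant. The upper bounds assume nothing about the geometry or conditioning of the encoder.

**Contributions.**

1. We find the exact limiting worst-case recovery curve at budgets of order $\sqrt{md}$. It reaches zero at $\sqrt{2md/\pi}$, and a polynomial-time rule attains it (Theorem 3.1).
2. We determine the decay at larger budgets, up to a constant factor in the exponent (Theorem 3.3).
3. We extend the square-root bound to arbitrary nonlinear encoders of independent views, when missing views are filled from a background sample (Proposition 3.4).
4. We prove a square-root bound for the one-step oracle itself. As a result, the regret of every test-time policy can be almost the entire initial loss (Theorem 3.5 and Corollary 3.6).

## 2 Oracle Acquisition as a Cancellation Problem

**Setup.** We use the linear model of Jain et al. The views are $x_1,\dots,x_d$, the encoder has columns $w_k\in\mathbb R^m$, and view $k$ contributes $X_k=w_kx_k$. Acquiring $P\subseteq[d]$ leaves the loss
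$$\mathcal L(P)=\Big\|\sum_{k\notin P}X_k\Big\|^2 .$$
Let $E_k=\|X_k\|^2$ be the energies, $\mathcal E$ their sum, and $T_t$ the sum of the $t$ largest. We assume $\mathbb E\mathcal E<\infty$. Logarithms are natural.

**Assumption 2.1 (Sign symmetry).** The law of $(X_1,\dots,X_d)$ is unchanged when any one $X_k$ is replaced by $-X_k$.

This holds for any encoder if the views are independent and symmetric. It also holds for any data distribution if the columns are independent, symmetric and independent of the data.

Under Assumption 2.1 we can write $X_k=\epsilon_kv_k$, where $\epsilon$ is uniform on $\{\pm1\}^d$ and independent of $(v_k)$. In particular, $\mathbb E\mathcal L(\varnothing)=\mathbb E\mathcal E$.

**Objective.** An *oracle* chooses $P$, possibly at random, after seeing all contributions. Define
$$\Lambda_{m,d}(t)=\sup_{v_1,\dots,v_d\in\mathbb R^m}\ \inf_{\mathbb E|P|\le t}\ \frac{\mathbb E\mathcal L(P)}{\mathcal E},$$
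where the $v_k$ are fixed and not all zero, the signs are uniform, and the infimum is over oracles. By conditioning on $(v_k)$, this is also the worst relative loss over all models satisfying Assumption 2.1.

The *one-step oracle* adds, at each step, a view that minimizes the next loss. Its set after exactly $t$ steps is $P_t^\star$.

**Test-time policies.** A test-time policy knows the encoder and the data law, but sees a value only after acquiring it. In the Gumbel model of Jain et al., $\log x_k$ equals $\eta_k+\beta_kZ$ plus independent Gumbel noise of scale $\sigma\in(0,1/4)$, where $Z$ is a discrete latent state.

**Proposition 2.2.** *Every test-time policy acquiring at most $t$ views satisfies*
$$\mathbb E\mathcal L(P)\ge c_0\,\mathbb E[\mathcal E-T_t].$$
*Here $c_0=1$ for independent symmetric views, and $c_0=1-\Gamma(1-\sigma)^2/\Gamma(1-2\sigma)>0$ in the Gumbel model.*

## 3 Theoretical Guarantees

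All proofs are in §C and §D.

### 3.1 The Worst-Case Recovery Curve

Let $g$ be standard normal. For $0<c<\sqrt{2/\pi}$, define $\tau>0$ and $\lambda(c)$ by
$$\mathbb E(|g|-\tau)_+=c,\qquad \lambda(c)=\mathbb E\min(g^2,\tau^2).$$
For $c\ge\sqrt{2/\pi}$, set $\tau=0$ and $\lambda(c)=0$.

**Theorem 3.1.** *Fix $c>0$. Along any sequence with $d/m\to\infty$,*
$$\Lambda_{m,d}\big(c\sqrt{md}\big)\longrightarrow\lambda(c).$$

The dimension $m$ may be fixed or growing. About half of the loss is gone at $c=0.17$, and all of it at $c=\sqrt{2/\pi}\approx0.80$. At every $c$, an asymptotically hardest encoder sums the views in $m$ disjoint blocks of equal size.

### 3.2 Decay beyond the Threshold

Suppose two sign vectors have almost the same embedding. Then the terms on which they differ almost cancel. The next lemma produces such a pair that differs nearly everywhere.

**Lemma 3.2 (Reflection).** *Let $\epsilon$ be uniform on $\{\pm1\}^d$, and let $Y$ be a random vector jointly distributed with it. Reveal the signs in an order independent of $(\epsilon,Y)$. Let $b_k$ be the conditional mean of $\epsilon_k$ given the order, $Y$ and the earlier signs. Then $\sum_k\mathbb Eb_k^2\le2I(\epsilon;Y)$. Moreover, there is a random $\epsilon'$ such that $(\epsilon',Y)$ has the law of $(\epsilon,Y)$ and*
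$$\mathbb E\,\#\{k:\epsilon_k'=\epsilon_k\}\le\sum_k\mathbb E|b_k|\le\sqrt{2d\,I(\epsilon;Y)}.$$

**Proof outline.** We apply the lemma to a noisy copy of the representation. For linear encoders, its last inequality is wasteful. A sign that is weakly predictable early on becomes much more predictable as the other signs are revealed. The information must therefore be spread over many time scales, which gains a logarithm in the exponent.

**Theorem 3.3.** *For every $t>0$,*
$$\Lambda_{m,d}(t)\le\frac1{e^{t^2/md}-1}.$$
*If $17\sqrt{md}\le t\le d/3$, then*
$$\Big(\frac td\Big)^{54\,t^2/md}\le\Lambda_{m,d}(t)\le\Big(\frac td\Big)^{t^2/(96\,md)}.$$

For example, at a sufficiently large constant multiple of $\sqrt{md}$, the relative loss falls below any prescribed power of $m/d$. The first bound has an analogue that needs no linearity.

**Proposition 3.4.** *Let the views be independent, with arbitrary laws, and let $x'$ be an independent copy of $x$. For any square-integrable encoder $f$ with values in $\mathbb R^m$, put $\mathcal L(P)=\|f(x_P,x'_{[d]\setminus P})-f(x)\|^2$. For every $t>0$, some oracle seeing $(x,x')$ has $\mathbb E|P|\le t$ and*
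$$\mathbb E\mathcal L(P)\le\frac{2\,\mathbb E\mathcal L(\varnothing)}{e^{t^2/md}-1}.$$

### 3.3 Regret against the One-Step Oracle

We return to linear encoders.

**Theorem 3.5.** *There is an absolute constant $C$ such that, under Assumption 2.1 and for all $1\le t\le d$,*
$$\mathbb E\mathcal L(P_t^\star)\le C\,\frac{md}{t^2}\,\mathbb E\mathcal E+\mathbb ET_t.$$

With orthogonal columns, $T_t$ is the loss that the oracle *removes*. Once $t\gg\sqrt{md}$, it bounds the loss that the oracle *leaves*, up to a vanishing fraction of the total.

**Corollary 3.6.** *Let the columns be unit vectors, and suppose $t/\sqrt{md}\to\infty$ and $t/d\to0$. Consider either of the following settings.*

- *The encoder is arbitrary, and the views are i.i.d. copies of a fixed symmetric variable of variance one.*
- *The views follow the Gumbel model, with $\sigma$ fixed and $|\eta_k+\beta_kZ|$ uniformly bounded. The columns are independent, symmetric and independent of the data.*

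*Then $\mathbb E\mathcal L(P_t^\star)=o(\mathbb E\mathcal L(\varnothing))$, and every test-time policy with budget $t$ has regret*
$$\mathbb E\mathcal L(P)-\mathbb E\mathcal L(P_t^\star)\ge(c_0-o(1))\,\mathbb E\mathcal L(\varnothing).$$

## 4 Methodology

The rule attaining Theorem 3.1 needs no search over subsets. It takes a small $\delta>0$ and an odd, smooth, compactly supported function $\phi$ approximating the soft threshold $u\mapsto\operatorname{sign}(u)(|u|-\tau)_+$.

**Preprocessing.** Acquire the at most $(m/\delta)\log(1+1/\delta)$ views given by Lemma D.1. Let $V$ be the matrix of the remaining $v_k$. The lemma provides an orthogonal projection $\Pi$ of rank at most $m$, independent of the signs, with
$$h_k:=\Pi_{kk}\le2\delta,\qquad \|V(I-\Pi)\|_F^2\le\delta\mathcal E. \tag{1}$$

**Scores.** For each remaining view with $h_k>0$, put
$$\omega_k=\sqrt{h_k(1-h_k)},\qquad \alpha_{kj}=\frac{\Pi_{kj}}{\omega_k}\mathbf 1_{\{j\ne k\}},\qquad U_k=\sum_j\alpha_{kj}\epsilon_j .$$
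If $h_k=0$, set all three to zero.

**Selection.** Acquire the remaining views independently, with probabilities
$$p_k=2\omega_k\big(\epsilon_k\phi(U_k)\big)_+ .$$
These are at most one when $\delta$ is small. A view is thus eligible only if its sign agrees with a score computed from the other views.

## 5 Conclusion

Under sign symmetry, an oracle reproduces any $m$-dimensional linear representation of $d\gg m$ views from about $\sqrt{2md/\pi}$ of them, and some encoders require that many. The saving comes from cancellation among omitted views, whose values a test-time policy never sees. For compressive encoders, a large gap to the oracle can therefore persist even when the acquisition policy is optimal.

# Appendix

## A Impact and Limitations

The results concern how oracle benchmarks should be read. They give no new deployable policy, and they are informative only when $m\ll d$. Some source of cancellation is necessary: if all contributions are equal, any $t$ views leave relative loss $(1-t/d)^2$.

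Theorems 3.1 and 3.3 and Proposition 3.4 use average budgets. Markov's inequality gives a hard budget $t/\delta$ outside an event of probability $\delta$. Theorem 3.5 uses an exact budget. We do not determine the optimal constant in the exponent of Theorem 3.3, or the exact curve of the one-step oracle.

## B Related Work

**Oracles in feature acquisition.** The closest work is Jain et al. (2026), who introduce the loss, the one-step oracle and the regret studied here, and bound the regret under near isometry. Valancius et al. (2023) discuss oracles that use unavailable information in supervised acquisition. Jethani et al. (2021) and Oosterhuis et al. (2024) study selectors that pass information to a jointly trained predictor through the mask. Our encoder is frozen, and the oracle acts through the values it retains.

**Controlling an outcome with few inputs.** Deleting about $\sqrt d$ terms balances a sum of $d$ random signs. This scale is familiar from collective coin flipping (Lichtenstein et al., 1989; Bar-Joseph and Ben-Or, 1998), and related sensitivity to dropping data is studied by Broderick et al. (2020). Lemma 3.2 applies the coupling of Marton (1986) twice. Subtracting two sign vectors with similar sums is the partial-colouring idea of Beck (1981). The first bound of Theorem 3.3 and Proposition 3.4 are short consequences of these ideas. The exact curve, the extra logarithm and the greedy guarantee require further arguments. Lemma D.3 uses the variance-drop method of Dembo et al. (2001), Artstein et al. (2004), and Madiman and Barron (2007).

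**Subset sums and sparse representation.** Lueker (1998) and Becchetti et al. (2022) obtain very accurate subset sums from i.i.d. terms with a density. The $\ell_1$-quotient property (Wojtaszczyk, 2010) gives economical representations with real coefficients for Gaussian matrices. Here the vectors are arbitrary, only their signs are random, and every coefficient is zero or one.

## C Proofs

### C.1 Proof of Proposition 2.2

Condition on the encoder, on the policy's transcript and, in the Gumbel model, on $Z$. The unacquired views remain independent, and the transcript does not change their laws. Each has variance equal to $c_0$ times its second moment. In the Gumbel case, this follows from the moment generating function $s\mapsto\Gamma(1-s\sigma)$ of the noise.

The conditional mean of $\mathcal L(P)$ is at least the total conditional variance of the residual. Hence
$$\mathbb E\mathcal L(P)\ge c_0\,\mathbb E\sum_{k\notin P}E_k\ge c_0\,\mathbb E[\mathcal E-T_t].\qquad\square$$

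### C.2 Proof of Theorem 3.1

**Lower bound.** We may assume $c<\sqrt{2/\pi}$. Take $n=\lfloor d/m\rfloor$ copies of each standard basis vector and pad with zeros, so that $\mathcal E=mn$. In block $i$, let $S_i$ be the sum of all signs and $r_i$ the sum of the unacquired signs. Then $\mathcal L(P)=\sum_ir_i^2$ and $|P|\ge\sum_i|S_i-r_i|$.

Put $\theta=\tau\sqrt n$. Minimizing over real $r_i$ gives
$$r_i^2+2\theta|S_i-r_i|\ge\min(S_i^2,\theta^2)+2\theta(|S_i|-\theta)_+ .$$
By the central limit theorem and uniform integrability, the right side has mean $n(\lambda(c)+2\tau c+o(1))$. Sum over $i$ and use $2\theta\,\mathbb E|P|\le(2\tau c+o(1))mn$. This yields $\mathbb E\mathcal L(P)\ge(\lambda(c)-o(1))\mathcal E$.

**Upper bound.** Fix $\eta>0$. Scale the soft threshold by a factor slightly below one and approximate it in Gaussian $L^2$. This gives an odd $\phi\in C_c^\infty$ such that, with $\chi(u)=u-\phi(u)$,
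$$\mathbb E|\phi(g)|<c,\qquad \mathbb E\chi(g)^2<\lambda(c)+\eta .$$
Run the rule of §4 with $\delta\le1/4$. Implied constants below depend only on $\phi$.

Since $\Pi$ is a projection, $\sum_j\Pi_{kj}^2=h_k$ and $\Pi_{kj}^2\le h_kh_j$. For $h_k>0$, it follows that
$$\sum_j\alpha_{kj}^2=1,\qquad \max_j\alpha_{kj}^2\le4\delta. \tag{2}$$
By the Berry–Esseen theorem, $U_k$ tends in law to $g$ as $\delta\to0$, uniformly over such $k$ and over all encoders. The functions $|\phi(u)|$ and $\chi(u)^2-u^2$ are continuous and compactly supported. Therefore
$$\mathbb E|\phi(U_k)|=\mathbb E|\phi(g)|+o_\delta(1),\qquad \mathbb E\chi(U_k)^2=\mathbb E\chi(g)^2+o_\delta(1). \tag{3}$$

*Budget.* We have $p_k=\omega_k(|\phi(U_k)|+\epsilon_k\phi(U_k))$, and $U_k$ is independent of $\epsilon_k$. Also $\sum_k\omega_k\le\sqrt{d\operatorname{tr}\Pi}\le\sqrt{md}$. Thus
$$\mathbb E|P|\le\frac m\delta\log\Big(1+\frac1\delta\Big)+\big(\mathbb E|\phi(g)|+o_\delta(1)\big)\sqrt{md}.$$
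For a fixed small $\delta$, this is at most $c\sqrt{md}$ once $d/m$ is large.

*Loss.* Given the signs, the residual has total variance at most $\sum_kp_k\|v_k\|^2=O(\sqrt\delta)\mathcal E$. Since $(\Pi\epsilon)_k=h_k\epsilon_k+\omega_kU_k$, its conditional mean is
$$\sum_k(1-p_k)\epsilon_kv_k=\sum_k\omega_k\chi(U_k)v_k+V(I-\Pi)\epsilon+\sum_kq_k\epsilon_kv_k, \tag{4}$$
where $q_k=h_k-\omega_k|\phi(U_k)|$.

By Lemma D.2 and (3), the first term on the right has mean square at most $(\mathbb E\chi(g)^2+o_\delta(1))\mathcal E$. By (1), the second has mean square at most $\delta\mathcal E$.

For the third, write $D_jF=\frac12(F|_{\epsilon_j=1}-F|_{\epsilon_j=-1})$. We have $q_k^2=O(\delta)$ and $|D_jq_k|=O(|\Pi_{kj}|)$, and $q_k$ does not depend on $\epsilon_k$. For $j\ne k$, averaging over $\epsilon_j$ and $\epsilon_k$ first gives
$$\mathbb E[\epsilon_j\epsilon_kq_jq_k]=\mathbb E[D_kq_j\,D_jq_k]=O(\Pi_{jk}^2).$$
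Moreover, $\sum_{j,k}\Pi_{jk}^2\|v_j\|\|v_k\|\le\sum_kh_k\|v_k\|^2\le2\delta\mathcal E$. So the third term has mean square $O(\delta)\mathcal E$.

The triangle inequality in $L^2$ now gives $\mathbb E\mathcal L(P)\le(\lambda(c)+\eta)\mathcal E$ for small $\delta$. As $\eta$ was arbitrary, the theorem follows. $\square$

### C.3 Proof of Lemma 3.2

By the chain rule, $I(\epsilon;Y)$ is the sum over $k$ of the expected relative entropy of a sign with mean $b_k$ from a uniform sign. By Pinsker's inequality, the $k$-th term is at least $\mathbb Eb_k^2/2$. This proves the first claim. Cauchy–Schwarz then gives the last inequality.

Construct a sign vector $\xi$ in the revealing order, using fresh randomness. If $\epsilon_kb_k>0$, set $\xi_k=-\epsilon_k$ with probability $|b_k|/(1+|b_k|)$. In all other cases, set $\xi_k=\epsilon_k$. Conditionally on the order $\pi$, on $Y$ and on the past, $\xi_k$ is uniform and differs from $\epsilon_k$ with probability $|b_k|/2$. In particular, $\xi$ is uniform and independent of $(\pi,Y)$.

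Let $K(\cdot\mid\pi,Y,\xi)$ be the conditional law of $\epsilon$, and draw $\epsilon'$ from $K(\cdot\mid\pi,Y,-\xi)$. Then $(\epsilon',Y,-\xi)$ has the law of $(\epsilon,Y,\xi)$. If $\epsilon'_k=\epsilon_k$, then either $\epsilon_k\ne\xi_k$ or $\epsilon'_k\ne-\xi_k$. Each of these events has probability $\mathbb E|b_k|/2$. $\square$

### C.4 Proof of Theorem 3.3

Let $S(\epsilon)=\sum_k\epsilon_kv_k$ and $Y=S(\epsilon)+G_\nu$, where $G_\nu\sim N(0,\nu I_m)$ is independent noise. The Gaussian channel bound gives
$$2I(\epsilon;Y)\le H(\nu):=m\log\Big(1+\frac{\mathcal E}{m\nu}\Big).$$
Take $\epsilon'$ from Lemma 3.2 and acquire $P=\{k:\epsilon'_k=\epsilon_k\}$. Then
$$\sum_{k\notin P}\epsilon_kv_k=\tfrac12\big(S(\epsilon)-Y\big)+\tfrac12\big(Y-S(\epsilon')\big).$$
Both brackets have mean square $m\nu$, so
$$\mathbb E\mathcal L(P)\le m\nu. \tag{5}$$

**First upper bound.** Choose $m\nu=\mathcal E/(e^{t^2/md}-1)$. Then $\mathbb E|P|\le\sqrt{dH(\nu)}=t$.

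**Second upper bound.** For $k\notin A$, define
$$\ell_{k,A}(\nu)=\mathbb E\Big[\mathbb E\Big(\epsilon_k\,\Big|\,\epsilon_kv_k+\sum_{j\in A}\epsilon_jv_j+G_\nu\Big)^2\Big]\in[0,1].$$
It is nonincreasing in $\nu$, because adding independent noise cannot improve prediction.

Give the views independent uniform labels in $[0,1]$, and reveal them in decreasing order of label. If $k$ has label $s$, the views revealed after it form a set $A_s$ that contains each other index independently with probability $s$. The revealed terms can be subtracted from $Y$ and are independent of what remains. Lemma 3.2 therefore gives, for every $\nu'>0$,
$$\mathbb E|P|\le\int_0^1\sum_k\mathbb E\sqrt{\ell_{k,A_s}(\nu)}\,ds,\qquad \int_0^1\sum_k\mathbb E\,\ell_{k,A_s}(\nu')\,ds\le H(\nu'). \tag{6}$$

For $0<\alpha<1$ and $0\le\ell\le1$, we claim that
$$\sqrt\ell\le\alpha+\frac1{\alpha\log(1/\alpha)}\int_{\alpha^2}^1\frac{\ell}{\ell+\theta}\,d\theta. \tag{7}$$
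This is clear if $\sqrt\ell\le\alpha$. Otherwise $\ell/(\ell+\theta)\ge\alpha\sqrt\ell/(\alpha+\theta)$, and $\int_{\alpha^2}^1d\theta/(\alpha+\theta)=\log(1/\alpha)$.

Put $a=t/(6d)$. For $s\in[a,1]$, take $\alpha=a/\sqrt s$, so that $a\le\alpha\le\sqrt a$. Lemma D.3, monotonicity in the noise, and (6) give
$$\sum_k\mathbb E\int_{\alpha^2}^1\frac{\ell_{k,A_s}(\nu)}{\ell_{k,A_s}(\nu)+\theta}\,d\theta\le\int_{\alpha^2}^1\sum_k\mathbb E\,\ell_{k,A_{\theta s}}(a^2\nu)\,d\theta\le\frac{H(a^2\nu)}s .$$
Combining this with (7) and $\log(1/\alpha)\ge\frac12\log(1/a)$ yields
$$\sum_k\mathbb E\sqrt{\ell_{k,A_s}(\nu)}\le\frac1{\sqrt s}\Big(da+\frac{2H(a^2\nu)}{a\log(1/a)}\Big).$$
For $s<a$, the same sum is at most $d$. Integrating over $s$,
$$\mathbb E|P|\le3da+\frac{4H(a^2\nu)}{a\log(1/a)}. \tag{8}$$

Let $\kappa=t^2/(48md)\ge6$, and choose $m\nu=a^{\kappa/2}\mathcal E$. Since $1+a^{-2-\kappa/2}\le a^{-\kappa}$, we have $H(a^2\nu)\le m\kappa\log(1/a)$. Each term in (8) is then at most $t/2$. By (5), the relative loss is at most $a^{\kappa/2}\le(t/d)^{t^2/(96md)}$.

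**Lower bound.** Put
$$J=\lceil8t^2/md\rceil,\qquad n=\lfloor d/(mJ)\rfloor,\qquad B=2n+1.$$
The hypotheses give $8\le J\le9t^2/md$ and $mJ\le d$. Hence $n\ge1$ and $n\ge d/(2mJ)$. It follows that $mJ\sqrt n\ge2t$ and $3\le B\le(d/t)^2$.

For each $i\in[m]$ and $j\in[J]$, take $n$ copies of $(1+B^{-j})e_i$, and pad with zeros. Then $\mathcal E\le2mnJ$. In block $(i,j)$, let $S_{ij}$ be the sum of all signs and $r_{ij}$ the sum of the unacquired signs.

Coordinate $i$ of the residual is $\sum_jr_{ij}(1+B^{-j})$, an integer multiple of $B^{-J}$. It vanishes only if every $r_{ij}$ is zero. Indeed, if $j$ is the largest index with $r_{ij}\ne0$, multiplying by $B^j$ gives an integer congruent to $r_{ij}\not\equiv0$ modulo $B$. So cancelling coordinate $i$ requires at least $N_i=\sum_j|S_{ij}|$ acquisitions from its blocks.

We have $\mathbb EN_i^2\le J^2n$. Hölder's inequality and $\mathbb ES_{ij}^4\le3n^2$ give $\mathbb EN_i\ge J\sqrt{n/3}$. Let $\bar p$ be the average over $i$ of the probability that coordinate $i$ is nonzero. By Cauchy–Schwarz,
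$$t\ge\mathbb E|P|\ge mJ\sqrt n\,\big(3^{-1/2}-\sqrt{\bar p}\big).$$
Thus $\bar p\ge(3^{-1/2}-1/2)^2\ge1/200$. Since $400nJ\le200BJ\le B^J$,
$$\frac{\mathbb E\mathcal L(P)}{\mathcal E}\ge\frac{B^{-2J}}{400nJ}\ge B^{-3J}\ge\Big(\frac td\Big)^{54t^2/md}.\qquad\square$$

### C.5 Proof of Proposition 3.4

Draw two independent copies $x_k^+,x_k^-$ of each view, together with uniform signs $\epsilon$. Set $x_k=x_k^{\epsilon_k}$ and $x_k'=x_k^{-\epsilon_k}$. Condition on the pairs, write $F(\epsilon)=f(x)$, and let $\mathcal V$ be the total variance of $F$ over the signs. If $\mathcal V=0$, acquire nothing.

Otherwise, apply Lemma 3.2 to $Y=F(\epsilon)+G_\nu$ with $m\nu=\mathcal V/(e^{t^2/md}-1)$. As in §C.4, the set $P=\{k:\epsilon'_k=\epsilon_k\}$ has $\mathbb E|P|\le t$. We have $F(\epsilon')=f(x_P,x'_{[d]\setminus P})$, and both $F(\epsilon)$ and $F(\epsilon')$ are at mean square distance $m\nu$ from $Y$. So the conditional expected loss is at most $4m\nu$. Finally, $\mathbb E\mathcal V\le\mathbb E\|f(x)-\mathbb Ef(x)\|^2=\frac12\mathbb E\mathcal L(\varnothing)$. $\square$

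### C.6 Proof of Theorem 3.5 and Corollary 3.6

Let $\psi(u)=\max(-1,\min(u,1))$ and $\Delta=\sup_{y\in\mathbb R^m}\sum_k\psi(\langle X_k,y\rangle)\ge0$. Write $L_s=\mathcal L(P_s^\star)$. We first prove the pathwise bound
$$L_t\le(\Delta+3)^2L_0/t^2+T_t. \tag{9}$$

Let $\beta$ be the $t$-th largest energy and $Q=\sum_k(E_k-\beta)_+$, so that $T_t=Q+t\beta$. Put $M_s=L_s-Q/2$ and $N=\Delta+3$.

After $s$ steps, let $R$ be the unacquired set and $r=\sum_{k\in R}X_k$. Put $\gamma=L_s-L_{s+1}+\beta$. Acquiring $k$ lowers the loss by $2\langle X_k,r\rangle-E_k$, so the greedy choice implies
$$2\langle X_k,r\rangle\le\gamma+(E_k-\beta)_+\qquad(k\in R).$$
Since $\sum_{k\in R}\langle X_k,r\rangle=L_s$, we obtain
$$2M_s\le\sum_{k\in R}\min\big(2\langle X_k,r\rangle,\gamma\big). \tag{10}$$
Note that $M_{s+1}=M_s-\gamma+\beta$. There are three cases.

- If $\gamma>0$, use $\min(u,\gamma)\le\gamma\psi(u/\gamma)$. Only $s$ indices lie outside $R$, so (10) gives $2M_s\le\gamma(\Delta+s)\le\gamma(N+s)$.
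- If $\gamma\le0$ and $|R|\ge2$, then (10) gives $M_s\le\gamma$, so $M_{s+1}\le\beta$.
- If $|R|=1$, then $L_{s+1}=0$.

In every case,
$$(M_{s+1})_+\le\Big(1-\frac2{N+s}\Big)(M_s)_++\beta.$$
Since $1-2/u\le(u/(u+1))^2$, iteration gives $M_t\le(N/(N+t))^2L_0+t\beta$. This proves (9).

Now condition on $(v_k)$. Because $\psi$ is odd and $\psi(u)=\int_0^1(\mathbf 1_{\{u>a\}}-\mathbf 1_{\{u<-a\}})\,da$,
$$\Delta\le2\sup_{\mathcal H}\Big|\sum_{k:\,v_k\in\mathcal H}\epsilon_k\Big|,$$
where $\mathcal H$ ranges over open halfspaces.

Dudley's bound states that, for any family of subsets of $[d]$ with VC dimension $D\ge1$, the expected maximum absolute sign sum is $O(\sqrt{Dd})$ (see Vershynin, 2018, §8.3). Halfspaces have VC dimension $m+1$, so $\mathbb E\Delta=O(\sqrt{md})$.

Changing one sign changes $\Delta$ by at most $2$. The bounded differences inequality thus gives $\mathbb E(\Delta+3)^4=O(m^2d^2)$. Also $\mathbb EL_0^2\le3\mathcal E^2$. Apply Cauchy–Schwarz in (9) and average over $(v_k)$ to obtain the theorem.

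In both settings of the corollary, Assumption 2.1 holds, and the energies are uniformly integrable with means bounded below. For every $K>0$, we have $T_t\le tK+\sum_k(E_k-K)_+$. Hence $\mathbb ET_t=o(d)=o(\mathbb E\mathcal E)$. The corollary follows from the theorem and Proposition 2.2. $\square$

## D Technical Lemmas

### D.1 Technical Lemma 1: Removing High-Leverage Views

This is a regularized form of the outlier removal of Dunagan and Vempala (2004).

**Lemma D.1.** *For $0<\delta\le1/4$, one can remove at most $(m/\delta)\log(1+1/\delta)$ of the $v_k$ so that (1) holds for an orthogonal projection $\Pi$ of rank at most $m$.*

*Proof.* Put $\rho=\delta\mathcal E/m$ and $\Sigma=\rho I+VV^\top$, where $V$ holds the vectors not yet removed. While some remaining vector has $v_k^\top\Sigma^{-1}v_k>\delta$, remove it. Each removal multiplies $\det\Sigma$ by less than $1-\delta\le e^{-\delta}$. The determinant starts at no more than $(\rho+\mathcal E/m)^m$ and never falls below $\rho^m$. This bounds the number of removals.

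At termination, let $\Pi$ project onto the right singular vectors of $V$ whose squared singular values are at least $\rho$. Then $\Pi\preceq2V^\top\Sigma^{-1}V$, so $\Pi_{kk}\le2\delta$. The discarded singular values contribute at most $m\rho=\delta\mathcal E$ to the squared Frobenius norm. $\square$

### D.2 Technical Lemma 2: Variance after Thresholding

**Lemma D.2.** *In the notation of §4, let $\chi\in C^2$ be odd, with $|\chi''|\le K$. Then $F=\sum_k\omega_k\chi(U_k)v_k$ satisfies*
$$\|F\|_{L^2}\le\Big(\max_k\|\chi(U_k)\|_{L^2}+4K\sqrt\delta\Big)\sqrt{\mathcal E}.$$

*Proof.* Indices with $h_k=0$ contribute nothing, and we omit them. For a scalar or vector function $f$ on the cube with Walsh coefficients $\hat f(A)$, define the Hilbert norm
$$\|f\|_*^2=\sum_A\frac{\|\hat f(A)\|^2}{|A|+1}\le\|f\|_{L^2}^2.$$
Expanding in the Walsh basis gives the identity
$$\|f-\mathbb Ef\|_{L^2}^2=\sum_j\|D_jf\|_*^2. \tag{11}$$
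Both $F$ and $\chi(U_k)$ are odd, so they have mean zero.

Taylor's theorem gives $D_j\chi(U_k)=\alpha_{kj}\chi'(U_k)+e_{kj}$, with $|e_{kj}|\le K\alpha_{kj}^2$. Apply (11) to $\chi(U_k)$, and use (2) and the triangle inequality:
$$\|\chi'(U_k)\|_*\le\|\chi(U_k)\|_{L^2}+2K\sqrt\delta. \tag{12}$$

Next,
$$D_jF=\sum_k\omega_k\alpha_{kj}\chi'(U_k)v_k+\sum_k\omega_ke_{kj}v_k.$$
The matrix $(\omega_k\alpha_{kj})=\Pi-\operatorname{diag}(h_k)$ has operator norm at most one. So the squared $*$-norms of the first sums total, over $j$, at most $\sum_k\|\chi'(U_k)\|_*^2\|v_k\|^2$.

For the second sums, Cauchy–Schwarz gives the pointwise bound
$$\sum_j\Big\|\sum_k\omega_ke_{kj}v_k\Big\|^2\le K^2\sum_j\Big(\sum_k\omega_k^2\alpha_{kj}^2\Big)\Big(\sum_k\alpha_{kj}^2\|v_k\|^2\Big)\le2\delta K^2\mathcal E,$$
because $\sum_k\omega_k^2\alpha_{kj}^2\le h_j\le2\delta$. Now apply (11) to $F$, and use (12) and the triangle inequality. $\square$

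### D.3 Technical Lemma 3: Predictability under Thinning

**Lemma D.3.** *Fix $k\notin A$ and $0<\theta\le1$. Let $A'$ retain each element of $A$ independently with probability $\theta$. With $\ell=\ell_{k,A}(\nu)$,*
$$\mathbb E\,\ell_{k,A'}(\theta\nu)\ge\frac{\ell}{\ell+\theta}.$$

*Proof.* We may assume $\ell>0$. Let $F$ be the conditional mean in the definition of $\ell$. Then $\mathbb EF=0$ and $\mathbb E[\epsilon_kF]=\mathbb EF^2=\ell$, so $\mathbb E[F\mid\epsilon_k]=\ell\epsilon_k$.

Write $G_\nu=G'+G''$, with independent centred Gaussian summands of covariances $\theta\nu I$ and $(1-\theta)\nu I$. Put
$$F'=\mathbb E[F\mid A',\epsilon_k,\epsilon_{A'},G'].$$
Since $F$ is a function of a sum of independent terms, $F'$ depends only on $A'$ and $Y'=\epsilon_kv_k+\sum_{j\in A'}\epsilon_jv_j+G'$. Also $\mathbb E[\epsilon_kF']=\ell$.

For each value of $\epsilon_k$, expand $F$ in products of Walsh functions of $\epsilon_A$ and orthonormal Hermite polynomials of $G_\nu/\sqrt\nu$. Under the conditioning, a Walsh function of degree $i$ survives with probability $\theta^i$ and otherwise becomes zero. A Hermite polynomial of degree $j$ becomes $\theta^{j/2}$ times the same polynomial of $G'/\sqrt{\theta\nu}$. The terms remain orthogonal, and each nonconstant term keeps on average at most a $\theta$ fraction of its squared norm. Hence
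$$\mathbb EF'^2\le\ell^2+\theta(\ell-\ell^2)\le\ell(\ell+\theta).$$
By Cauchy–Schwarz,
$$\ell^2=\Big(\mathbb E\big[\mathbb E(\epsilon_k\mid A',Y')\,F'\big]\Big)^2\le\mathbb E\,\ell_{k,A'}(\theta\nu)\cdot\ell(\ell+\theta).\qquad\square$$
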